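\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\SW}{\mathcal{SW}}
\newcommand{\TV}{\mathcal{V}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\orderof}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{A Simple Proof of Logarithmic Welfare Approximation in Additively
Separable Hedonic Games with Nonnegative Total Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximizing social welfare in an additively separable hedonic game means
partitioning $n$ agents so that the valuations within coalitions have the largest
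possible sum. Bullinger, Chatziafratis, and Shahkar proved that a randomized
$\orderof(\log n)$-approximation is possible when the sum of all valuations is
nonnegative. Their proof is a reduction to the semidefinite programming algorithm
of Charikar and Wirth. We give a short, self-contained proof that needs neither a
semidefinite program nor a tail bound. The algorithm is a random walk along
eigenvectors, and its analysis rests on the addition formula for the hyperbolic
cosine. Separately, we give short proofs of their hardness theorem and, without
optimizing constants, of their guarantees for aversion-to-enemies games on
Erd\H{o}s--R\'enyi and random balanced multipartite graphs, in the parameter
regimes of the first version of their paper.
\end{abstract}

\section{Introduction}

Dividing agents into groups according to how much they value each other is a basic
task in coalition formation and clustering. In an \emph{additively separable
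hedonic game} \cite{BJ02}, each agent assigns a number to every other agent, and
her utility is the sum of these numbers over her coalition. The \emph{social
welfare} of a partition is the sum of all utilities.

Bullinger, Chatziafratis, and Shahkar \cite{BCS25} showed that, for every
$\eps>0$, it is NP-hard to approximate maximum welfare within $n^{1-\eps}$, even
for valuations in $\{-1,0,1\}$. By contrast, they obtained a randomized
$\orderof(\log n)$-approximation whenever the \emph{total value}, i.e., the sum of
all valuations, is nonnegative \cite[Theorem~4.7]{BCS25}. This is their one
algorithmic guarantee for worst-case inputs, and we refer to it as the main
theorem.

Their proof has two layers. The first restricts attention to two coalitions and
transfers approximation guarantees from a second objective, called correlation
welfare. The second layer, which contains the difficulty, is the algorithm of
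Charikar and Wirth \cite{CW04} for that objective. It solves a semidefinite
program, projects the solution onto a Gaussian vector, and truncates large
coordinates. One then bounds the truncation error by Gaussian tail estimates, and
absorbs it by means of a separate lower bound on the optimum.

We replace both layers with one argument. Let $Q$ be the quadratic form of the
valuations and let $\OPT$ be the maximum welfare. We run a random walk in $\R^n$
whose steps are top eigenvectors of a reweighted valuation matrix, taken with
random signs. In expectation, each step raises $Q(x)$ by at least $\OPT$ times the
amount by which it raises a smooth version of $\|x\|_\infty$. We stop when
$\|x\|_\infty$ is of order $\log n$, so the expected value of $Q(x)$ is
$\Omega(\OPT\cdot\log n)$. Scaling $x$ into $[-1,1]^n$ costs a factor of
$\orderof(\log^2 n)$, and one coin flip per agent produces the partition. The walk
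is bounded by construction, so there is no truncation error to control. It is
compared directly with an optimal partition, so there is no need for a second
objective or for the best partition into two coalitions.

This proof is in Section~\ref{sec:log}, and Section~\ref{sec:bits} explains how to
run the algorithm in rational arithmetic. The remaining sections are independent
of it and treat the other theorems of \cite{BCS25}. Section~\ref{sec:hard}
condenses the analysis of their hardness reduction. Section~\ref{sec:random}
derives their theorems on random aversion-to-enemies games from a single greedy
procedure. It covers balanced $k$-partite graphs in which the probability of
enmity is constant, or is $\orderof(1/k)$ with $k=o(n)$.

\section{Related work}

Hedonic games go back to Dr\`eze and Greenberg \cite{DG80}, and the additively
separable model to Bogomolnaia and Jackson \cite{BJ02}. Aziz et al.\ \cite{ABS13}
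proved that maximizing welfare is NP-hard, and Flammini et al.\ \cite{FKV22}
proved $n^{1-\eps}$-inapproximability for aversion-to-enemies games. Our theorem
numbers refer to the first version \cite{BCS25} of the paper by Bullinger et al. A
revision with Methuku and Zeng \cite{BCMSZ} keeps the reduction to Charikar and
Wirth. It strengthens the results on random games to constant factors, often
$2+\eps$, and adds further regimes. We do not recover these constants or the
additional regimes.

Maximizing a quadratic form with zero diagonal over $\{-1,1\}^n$ is known as
\textsc{MaxQP}. Logarithmic guarantees are due to Nemirovski et al.\ \cite{NRT99},
Megretski \cite{Meg01}, and Charikar and Wirth \cite{CW04}. Alon et al.\
\cite{AMMN06} refined them in terms of the graph supporting the form; see the
survey by Khot and Naor \cite{KN12}. All these proofs round a solution of the
semidefinite relaxation. We share with \cite{CW04} the last step, the independent
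rounding of a point of $[-1,1]^n$. Minzer and Zheng \cite{MZ24} showed that
approximating \textsc{MaxQP} within $(\log n)^{1-o(1)}$ is NP-hard under
quasi-polynomial reductions.

Eigenvectors have long been used for such problems. Our inequality
\eqref{eq:opt} is an eigenvalue bound of the kind studied for \textsc{MaxCut} by
Delorme and Poljak \cite{DP93}. Klein and Lu \cite{KL96} combine eigenvectors with
exponential weights to solve the \textsc{MaxCut} relaxation, which then still has
to be rounded. Trevisan \cite{Tre12} gives a spectral algorithm for
\textsc{MaxQP}, whose guarantee depends on the ratio between the optimum and the
sum of the absolute values of the coefficients.

Finally, our tools come from discrepancy theory and spin glasses. The hyperbolic
cosine potential is Spencer's \cite{Spe77}. Walks whose duration is controlled by
the Euclidean norm are used by Bansal \cite{Ban10} and by Lovett and Meka
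\cite{LM15}, and Levy et al.\ \cite{LRR17} steer such a walk with exponential
weights. Closest in spirit is the Hessian ascent of Subag \cite{Sub21}, which
follows top eigenvectors from the origin to the boundary. Jekel et al.\
\cite{JSS24} carry it over to random quadratic forms on the cube by subtracting a
potential. Our contribution is to combine these ideas into a short proof of the
worst-case logarithmic guarantee. We are not aware of an earlier proof of this
kind.

\section{Preliminaries}

An \emph{additively separable hedonic game} (ASHG) $(N,v)$ consists of a set
$N=\{1,\dots,n\}$ of agents and rational valuations $v_i(j)$ for $i,j\in N$. As
usual, $v_i(i)=0$. (The appeal to \cite{CW04} in \cite{BCS25} relies on the same
convention.) The game is \emph{symmetric} if $v_i(j)=v_j(i)$ for all $i,j$. The
parts of a partition $\pi$ of $N$ are called \emph{coalitions}. The \emph{social
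welfare} of $\pi$ and the \emph{total value} of the game are
\[
  \SW(\pi):=\sum_{C\in\pi}\ \sum_{i,j\in C}v_i(j)
  \qquad\text{and}\qquad
  \TV(N,v):=\sum_{i,j\in N}v_i(j).
\]
Let $\pi^*$ be a partition of maximum welfare and let $\OPT:=\SW(\pi^*)$. The
partition into singletons shows that $\OPT\ge0$.

A partition $\pi$ is a \emph{$c$-approximation} if $c\cdot\SW(\pi)\ge\OPT$.
Following \cite{BCS25}, a \emph{randomized $c$-approximation algorithm} runs in
expected polynomial time and achieves $c\cdot\EV[\SW(\pi)]\ge\OPT$.

Let $A$ be the symmetric matrix with entries $a_{ij}:=\frac12(v_i(j)+v_j(i))$, and
let $Q(x):=x^\top Ax$. The diagonal of $A$ is zero, and
$\SW(\pi)=\sum_{C\in\pi}Q(\one_C)$, where $\one_C$ is the indicator vector of $C$.

\section{Deterministic Games}

We first prove the main theorem and then turn to hardness.

\subsection{Logarithmic Approximation by a Random Walk}\label{sec:log}

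Let $L:=\lceil\ln(2n)\rceil$. For $x,y\in\R^n$, define a potential and a weighted
norm by
\[
  \Phi(x):=\ln\Big(\frac1n\sum_{i\in N}\cosh x_i\Big)
  \qquad\text{and}\qquad
  \|y\|_x^2:=\frac{\sum_{i\in N}y_i^2\cosh x_i}{\sum_{i\in N}\cosh x_i}.
\]
We have $\Phi(0)=0$. Since $\cosh b\ge\max\{1,e^{|b|}/2\}$, we also have
\begin{equation}\label{eq:phi}
  \Phi(x)\ge\max\{0,\ \|x\|_\infty-L\}.
\end{equation}

Let $\mu(x):=\max_{y\ne0}Q(y)/\|y\|_x^2$. Every agent lies in exactly one
coalition of $\pi^*$, so
\begin{equation}\label{eq:opt}
  0\le\OPT=\sum_{C\in\pi^*}Q(\one_C)
  \le\mu(x)\sum_{C\in\pi^*}\|\one_C\|_x^2=\mu(x).
\end{equation}
Call $y$ a \emph{good direction} at $x$ if $\|y\|_\infty=1$ and
$Q(y)\ge\frac23\,\mu(x)\|y\|_x^2$. The maximum $\mu(x)$ is attained by an
eigenvector for the largest eigenvalue of $\diag(\cosh x_i)^{-1}A$. After scaling,
this eigenvector is a good direction. The factor $\frac23$ leaves room for
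numerical error.

\begin{algorithm}[ht]
\caption{Eigenvector walk}\label{alg:walk}
\begin{flushleft}
\textbf{Input:} ASHG $(N,v)$\\
\textbf{Output:} Partition $\pi$ into at most two coalitions
\end{flushleft}
\begin{algorithmic}[1]
\State $x\gets0$
\For{$18nL^2$ rounds}
  \If{$\|x\|_\infty\le2L$}
    \State Find a good direction $y$ at $x$ and draw $\sigma\in\{-1,1\}$ uniformly at random
    \State $x\gets x+\sigma y$
  \EndIf
\EndFor
\State Put each agent $i$ into a set $S$ independently with probability $\frac12+\frac{x_i}{6L}$
\State \Return the nonempty sets among $S$ and $N\setminus S$
\end{algorithmic}
\end{algorithm}

Our first lemma compares what $Q$ and $\Phi$ gain in one step of
Algorithm~\ref{alg:walk}.

\begin{lemma}\label{lem:step}
Let $F:=Q-\OPT\cdot\Phi$. If $y$ is a good direction at $x$ and $\sigma$ is a
uniformly random sign, then $\EV[F(x+\sigma y)]\ge F(x)$.
\end{lemma}

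\begin{proof}
The cross term in $Q(x+\sigma y)$ has mean zero. Hence, by \eqref{eq:opt},
\[
  \EV[Q(x+\sigma y)]-Q(x)=Q(y)\ge\OPT\cdot\tfrac23\|y\|_x^2 .
\]
For $|b|\le1$, the power series gives
$\cosh b\le1+(\cosh1-1)b^2\le1+\frac23b^2$. By the addition formula,
\[
  \EV[\cosh(x_i+\sigma y_i)]=\cosh x_i\,\cosh y_i
  \le\big(1+\tfrac23y_i^2\big)\cosh x_i .
\]
Summing over $i$ and using the concavity of the logarithm, we obtain
\[
  \EV[\Phi(x+\sigma y)]-\Phi(x)\le\ln\big(1+\tfrac23\|y\|_x^2\big)
  \le\tfrac23\|y\|_x^2 .
\]
As $\OPT\ge0$, the claim follows.
\end{proof}

Our second lemma locates the end of the walk. Let $X$ be the final value of $x$.

\begin{lemma}\label{lem:exit}
We always have $\|X\|_\infty\le3L$, and $\|X\|_\infty>2L$ holds with probability
at least $\frac12$.
\end{lemma}

\begin{proof}
A step starts from $\|x\|_\infty\le2L$ and changes each coordinate by at most
$1\le L$. This gives the first claim. Conditioned on the past, a step raises
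$\|x\|_2^2$ by $\|y\|_2^2\ge1$ in expectation. The expected number of steps is
therefore at most $\EV[\|X\|_2^2]\le9nL^2$. If $\|X\|_\infty\le2L$, then a step
was made in each of the $18nL^2$ rounds. This event thus has probability at most
$\frac12$.
\end{proof}

In particular, the probabilities used to form $S$ lie in $[0,1]$. We can now prove
the main theorem.

\begin{theorem}\label{thm:main}
For every ASHG $(N,v)$, Algorithm~\ref{alg:walk} runs in expected polynomial time
and returns a partition $\pi$ with
\[
  \EV[\SW(\pi)]\ \ge\ \frac{\TV(N,v)}{2}+\frac{\OPT}{36\lceil\ln(2n)\rceil}.
\]
Hence, on ASHGs with nonnegative total value, it is a randomized
$\orderof(\log n)$-approximation algorithm.
\end{theorem}

\begin{proof}
Applying Lemma~\ref{lem:step} round by round gives $\EV[F(X)]\ge F(0)=0$. Together
with \eqref{eq:phi} and Lemma~\ref{lem:exit}, this yields
\[
  \EV[Q(X)]\ge\OPT\cdot\EV[\Phi(X)]\ge\OPT\cdot\frac L2 .
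\]
Given $X$, two distinct agents $i$ and $j$ share a coalition with probability
$\frac12+\frac{X_iX_j}{18L^2}$. Since $A$ has zero diagonal,
\[
  \EV[\SW(\pi)]=\frac{\TV(N,v)}2+\frac{\EV[Q(X)]}{18L^2}
  \ge\frac{\TV(N,v)}2+\frac{\OPT}{36L}.
\]
The algorithm computes $\orderof(n\log^2n)$ approximate eigenvectors, which takes
polynomial time (see Section~\ref{sec:bits}).
\end{proof}

The two lemmas use nothing about $\OPT$ except that $0\le\OPT\le\mu(x)$ for all
$x$. The number $\max_{s\in\{-1,1\}^n}Q(s)$ also has this property, because $Q(s)$
has mean zero over all sign vectors and $\|s\|_x=1$. So the sign vector
$2\one_S-\one_N$, whose expected value under $Q$ is $\EV[Q(X)]/(9L^2)$, is an
$18L$-approximation for \textsc{MaxQP} in expectation. The argument therefore also
proves the theorem of Charikar and Wirth on which the original proof depends.

\subsection{Implementation in Rational Arithmetic}\label{sec:bits}

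For completeness, we check that a good direction can be found in polynomial time
without real numbers. If $A=0$, any standard basis vector is good. So let
$a:=\max_{i,j}|a_{ij}|>0$.

Given a rational $x$ with $\|x\|_\infty\le2L$, use the power series to compute
integers $d_i$ with $9\cosh x_i\le d_i\le11\cosh x_i$. Then $d_i=\orderof(n^2)$.
Let $D:=\diag(d_i)$ and $\nu:=\max_{y\ne0}Q(y)/(y^\top Dy)$. Since
$\frac56\cdot\frac9{11}>\frac23$, every $y\neq0$ with
$Q(y)\ge\frac56\nu\,y^\top Dy$ is a good direction after scaling.

The vectors $e_i\pm e_j$ show that $\nu\ge a/\max_id_i$, and
$Q(y)\le na\|y\|_2^2$ shows that $\nu\le na$. The matrix $\lambda D-A$ is positive
semidefinite exactly when $\lambda\ge\nu$. Symmetric Gaussian elimination tests
this in polynomial time and, if the test fails, returns a rational $y$ with
$Q(y)>\lambda\,y^\top Dy$ (see \cite{GLS88}). Try $\lambda=na(5/6)^j$ for
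$j=0,1,2,\dots$. The first failure occurs after $\orderof(\log n)$ trials and has
$\lambda\ge\frac56\nu$, as required.

The vector $y$ depends only on $A$ and the small integers $d_i$, so one polynomial
bounds its bit length in all rounds. As $x$ is a signed sum of at most $18nL^2$
such vectors, its bit length stays polynomial. Finally, a coin with rational bias
can be simulated with an expected constant number of fair coins.

\subsection{Inapproximability for Restricted Valuations}\label{sec:hard}

Without the assumption on the total value, the problem is hard to approximate. The
reduction below is that of \cite[Theorem~4.1]{BCS25}, where the idea is credited
to Abheek Ghosh; we only shorten its analysis. It starts from Zuckerman's theorem
\cite{Zuc07} that, for every $\delta>0$, it is NP-hard to approximate the maximum
clique of an $m$-vertex graph within $m^{1-\delta}$.

\begin{theorem}
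Fix $\eps\in(0,1)$ and $v^-\ge1$. Unless $\mathrm P=\mathrm{NP}$, no deterministic
polynomial-time algorithm finds an $n^{1-\eps}$-approximation in all symmetric
ASHGs with valuations in $\{-v^-,0,1\}$.
\end{theorem}

\begin{proof}
Given a graph with $m$ vertices, take the vertices and one further agent $z$ as
agents. Pairs containing $z$ have value $1$, edges have value $0$, and nonedges
have value $-v^-$. A clique $K$ together with $z$ shows that $\OPT\ge2|K|$.
Conversely, suppose that the coalition of $z$ in $\pi$ contains $s$ vertices
spanning $r$ nonedges. All positive valuations involve $z$, so
$\SW(\pi)\le2(s-r)$. Deleting one endpoint of each of these nonedges leaves a
clique of size at least $s-r\ge\SW(\pi)/2$. An $n^{1-\eps}$-approximation thus
approximates the maximum clique within $(m+1)^{1-\eps}$, which is at most
$m^{1-\eps/2}$ for large $m$.
\end{proof}

\section{Beyond Worst-Case Analysis}\label{sec:random}

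In a symmetric \emph{aversion-to-enemies game}, two distinct agents are either
\emph{friends}, with value $1$, or \emph{enemies}, with value $-n$. Let $\omega$
be the largest size of a clique of friends. If an agent has an enemy in her
coalition, moving her to a singleton raises the welfare. Hence, as observed in
\cite{BCS25}, all coalitions of $\pi^*$ are cliques and
\begin{equation}\label{eq:omega}
  \OPT\le n(\omega-1).
\end{equation}

Fix $q\in(0,1]$. In a \emph{random $q$-balanced $k$-partite game}, the agents are
divided into $k\ge2$ classes, the smallest of which is at least $q$ times as large
as the largest. Agents in the same class are enemies. Every other pair is
independently a pair of enemies with probability $p$. The classes and $p$ are part
of the input. The Erd\H{o}s--R\'enyi model is the case $k=n$.

We fill many cliques side by side and reveal valuations only when they are needed,
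as in the classical analysis of greedy coloring \cite{GM75}. This avoids the count
of maximal cliques and the reduction to Tur\'an graphs in \cite{BCS25}.

\begin{lemma}\label{lem:greedy}
Consider a random $q$-balanced $k$-partite game and an integer $t$ with
$2\le t\le k$. Let $m:=\lfloor qn/(4t)\rfloor$ and assume that $m(1-p)^t\ge3$.
Then a polynomial-time algorithm finds a partition into cliques whose welfare is
at least $qn(t-1)/128$ with probability at least $1-2^{-qn/16}$.
\end{lemma}

\begin{proof}
Form $t$ disjoint groups, each a union of $\lfloor k/t\rfloor\ge k/(2t)$ classes.
Every class has at least $qn/k$ agents, so every group has at least $2m$. Without
looking at the valuations, select $2m$ agents from the first group and $m$ agents
from each other group. The former open one coalition each. The remaining
$M:=m(t-1)\ge qn/16$ selected agents are processed one by one. Each joins one of
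the $2m$ coalitions that consists of her friends and contains no member of her
group, and \emph{fails} if there is none. All unplaced agents become singletons.

When an agent is processed, at least $m$ coalitions contain no member of her
group. Each has fewer than $t$ members, and her valuations for them have not been
inspected. Conditioned on the past, she therefore fails with probability at most
$(1-(1-p)^t)^m\le e^{-3}<\frac1{16}$. By a union bound over sets of agents, the
probability that at least $M/2$ agents fail is at most $2^M16^{-M/2}=2^{-M}$.
Otherwise, if $s_r$ agents join coalition $r$, the Cauchy--Schwarz inequality
shows that the welfare is
\[
  \sum_{r=1}^{2m}s_r(s_r+1)\ge\frac{(M/2)^2}{2m}=\frac{M(t-1)}8
  \ge\frac{qn(t-1)}{128}.\qedhere
\]
\end{proof}

It remains to choose $t$ comparable to $\omega$.

\begin{theorem}\label{thm:random}
Fix $q\in(0,1]$. In random $q$-balanced $k$-partite games, a constant-factor
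approximation can be found in polynomial time
\begin{enumerate}
\item[(a)] with probability $1-e^{-\Omega(n)}$, if $k=o(n)$ and $p\le c/k$ for a
constant $c$;
\item[(b)] with probability $1-e^{-\Omega(\log^2n)}$, if $p\in(0,1)$ is constant
and $2\le k\le n$.
\end{enumerate}
The constants may depend on $q$, and on $c$ in (a) and $p$ in (b).
\end{theorem}

\begin{proof}
Let $n$ be large, and note that $\omega\le k$.

(a) If $p\le\frac12$, then $(1-p)^k\ge e^{-2c}$. Thus Lemma~\ref{lem:greedy}
applies with $t=k$, and \eqref{eq:omega} gives the factor $128/q$. If $p>\frac12$,
then $k<2c$. In this case a maximum matching of friends is a $k$-approximation,
because a clique of size $s\le k$ has welfare $s(s-1)$ and contains a matching of
welfare at least $s-1$.

(b) Let $t:=\min\{k,\lfloor\frac12\log_{1/(1-p)}n\rfloor\}$. Then
$(1-p)^t\ge n^{-1/2}$, so Lemma~\ref{lem:greedy} applies. For
$s:=\lceil(4/p)\ln n\rceil+1$, a union bound gives
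$\Pr[\omega\ge s]\le n^se^{-ps(s-1)/2}\le n^{-s}$. Outside this event,
$\omega\le\min\{k,s\}=\orderof(t-1)$, and \eqref{eq:omega} completes the proof.
\end{proof}

Part~(a) implies Theorems~5.8 and~5.12 of \cite{BCS25}, which assume
$k=o(n/\log n)$. Their proofs give better constants than ours. Part~(b) implies
their Theorems~5.11 and~5.13, with a constant in place of the factor
$\orderof(\log n)$; constant factors in this regime were already obtained in
\cite{BCMSZ}. The case $k=n$ gives their Theorem~5.4 on Erd\H{o}s--R\'enyi games.
It also holds for expected welfare, since our welfare is never negative and
$\OPT\le n^2$.

\section{Conclusion}

We have derived the logarithmic welfare approximation for ASHGs with nonnegative
total value from an eigenvalue bound and a one-step inequality for a random walk.
The proof shows where each part of the statement comes from. The logarithm is the
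gap between $\Phi$ and the maximum norm in \eqref{eq:phi}. The assumption on the
total value is used once, to discard the term $\TV(N,v)/2$ after rounding.

We have made no attempt to improve constants or running times. A natural question
is whether a variant of the walk needs only polylogarithmically many eigenvector
computations.

\end{document}
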